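# The Limits of Lifting Refinement Operators to Unions of Languages from Compact Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Okayama, Yoshinaka, Otaki and Yamamoto showed that a refinement operator suitable for learning from positive data can be lifted from a class of languages to its unbounded unions, provided that the class is compact with respect to containment and its language mapping is bijective. We determine how far the second assumption can be weakened. For compact classes with such an operator, and with unions named by finite sets of hypotheses, we give a necessary and sufficient condition for lifting. It follows that lifting to unions of two languages already implies lifting to unbounded unions. We then construct a compact class of cofinite languages with such an operator for which any such operator on any class containing its pairwise unions, under any hypothesis space, computes the halting problem. A second construction separates bounded from unbounded unions when the class may be enlarged.

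## 1 Introduction

This paper determines when learning with a refinement operator carries over from a compact class of languages to the unions of its members.

In identification in the limit from positive data (Gold, 1967), a learner reads the elements of a target language and must eventually settle on a hypothesis for it. A refinement operator organizes the search by sending each hypothesis to finitely many hypotheses for sublanguages. Ouchi and Yamamoto (2010) found conditions on the operator that guarantee identification. We call an operator meeting them *adequate*, and a class that has one *refinable*.

Let $\mathcal C^k$ consist of the unions of at most $k$ languages of $\mathcal C$, and let $\mathcal C^*$ consist of all finite unions. Okayama et al. (2014) proved that if $\mathcal C$ is refinable, then so is $\mathcal C^*$, under two assumptions. The first is that every language has exactly one hypothesis. The second, *compactness*, is that a language covered by finitely many members of the class lies inside one of them. The following example shows what the first assumption is for.

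**Example 1.** Let $L(n)=\{n,n+1,\dots\}$, and refine $n$ to $n+1$. If a union is refined by refining an arbitrary component, we obtain the sequence $\{0,1\},\{0,2\},\{0,3\},\dots$. All its terms denote $\mathbb N$, and an adequate operator may not have such a sequence. The operator of Okayama et al. avoids it by never expanding a redundant component. This needs an inclusion test, which they derive from the uniqueness of hypotheses.

Uniqueness is a strong demand on hypotheses such as programs or grammars. One may hope to avoid it with a better operator, a different representation of unions, or auxiliary languages. We prove three results about compact refinable classes.

1. **The exact condition** (Theorem 16). Let unions be named by finite sets of the given hypotheses. Then $\mathcal C^*$ is refinable if and only if $\mathcal C^2$ is. Both are equivalent to a counting condition on $\mathcal C$ that is strictly weaker than decidability of inclusion.
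2. **A lower bound for all representations** (Theorem 20). There is a compact refinable class $\mathcal S$ such that no refinable class contains $\mathcal S^2$. An oracle removes this obstacle if and only if it computes the halting problem. Yet all languages of $\mathcal S$ are cofinite, and $\mathcal S^*$ has finite thickness.
3. **Bounded versus unbounded unions** (Theorem 25). There is a compact refinable class $\mathcal U$ such that each $\mathcal U^k$ is contained in a refinable class, while $\mathcal U^*$ is contained in none.

Learnability itself does not need unique hypotheses (Proposition 26). Thus these results mark a limit of refinement as a method.

Section 2 fixes the definitions and recalls earlier work. Section 3 proves the results and compares them with other learnability conditions. Section 4 concludes.

## 2 Preliminaries

Let $\tau(e)\ge1$ be the number of steps after which the $e$-th Turing machine halts on the empty input, and let $\tau(e)=0$ if it never halts. The halting problem is $K=\{e\mid\tau(e)>0\}$. Given $e$ and $t\ge1$, one can decide whether $\tau(e)=t$.

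### Gold-style Learning of Unions

A *concept class* $(\mathcal C,\mathcal H,L)$ has recursively enumerable sets $X$ of objects and $\mathcal H$ of hypotheses. It assigns a language $L(h)\subseteq X$ to each $h\in\mathcal H$, so that $x\in L(h)$ is decidable, and $\mathcal C=\{L(h)\mid h\in\mathcal H\}$. It is *identifiable from positive data* if some algorithm, on every sequence listing exactly the elements of a nonempty $C\in\mathcal C$, outputs hypotheses that converge to a hypothesis for $C$. It has *finite thickness* if each object lies in only finitely many of its languages. Finite thickness implies identifiability (Angluin, 1980).

For $P\subseteq\mathcal H$, put $L(P)=\bigcup_{p\in P}L(p)$. For $k\in\{1,2,\dots,*\}$, let $\mathcal H^k$ consist of the nonempty finite subsets of $\mathcal H$ with at most $k$ elements, where $*$ imposes no bound. This gives the concept class $(\mathcal C^k,\mathcal H^k,L)$.

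### Learning with Refinement Operators

Refinement operators go back to Shapiro (1981). We use the formulation and labels of Okayama et al. (2014).

For a map $\rho:\mathcal H\to2^{\mathcal H}$, a *path* is a sequence $h_0,h_1,\dots$ with $h_{i+1}\in\rho(h_i)$. We write $\rho^j(h)$ for the set of ends of paths of length $j$ from $h$. We put $\rho^*(h)=\bigcup_{j\ge0}\rho^j(h)$ and $\rho^+(h)=\bigcup_{j\ge1}\rho^j(h)$, and extend this notation to sets by taking unions.

**Definition 2.** The map $\rho$ is a *refinement operator* if the following hold.

- [R-1] Each $\rho(h)$ is recursively enumerable.
- [R-2] If $g\in\rho(h)$, then $L(g)\subseteq L(h)$.
- [R-3] No $h$ belongs to $\rho^+(h)$.

**Condition 3.**

- [A-1] Each $\rho(h)$ is finite, and a list of its elements is computable from $h$.
- [A-2] If $C\in\mathcal C$ and $C\subsetneq L(h)$, then $C=L(g)$ for some $g\in\rho^+(h)$.
- [A-3] For some finite $T\subseteq\mathcal H$, every language of $\mathcal C$ has a hypothesis in $\rho^*(T)$.
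- [A-4] There is no infinite path whose hypotheses all denote the same language.

A refinement operator satisfying Condition 3 is *adequate*, and a concept class that has one is *refinable*. Note that [R-1] follows from [A-1], and [R-3] follows from [R-2] and [A-4].

**Theorem 4** (Ouchi and Yamamoto, 2010). Every refinable concept class is identifiable from positive data.

**Condition 5.**

- [C-1] The mapping $L:\mathcal H\to\mathcal C$ is bijective.
- [C-2] If $p\in\mathcal H$, $Q\in\mathcal H^*$ and $L(p)\subseteq L(Q)$, then $L(p)\subseteq L(q)$ for some $q\in Q$.

A class satisfying [C-2] is *compact* (Arimura, Shinohara, and Otsuki, 1994). It is *$k$-compact* if [C-2] holds for $Q\in\mathcal H^k$, so $*$-compact means compact. An object $x\in C$ is *generic* for $C$ if every language of the class containing $x$ includes $C$. If every language has a generic object, the class is compact.

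**Theorem 6** (Okayama et al., 2014, Lemmas 13, 14 and 23–25). In a refinable concept class satisfying [C-1], the relation $L(p)\subseteq L(q)$ is decidable. If [C-2] holds too, then $(\mathcal C^*,\mathcal H^*,L)$ is refinable.

See Ouchi et al. (2017) for a journal treatment of sufficient conditions of this kind.

A learner for a class also learns every subclass. A lower bound against refinement should therefore allow the class to be enlarged and renamed.

**Definition 7.** A family of subsets of $X$ is *extendable* if it is contained in some refinable concept class. That class may have any hypothesis space and any set of objects $Y\supseteq X$.

For an oracle $O$, the terms *$O$-refinable* and *$O$-extendable* mean that every effectiveness requirement is taken relative to $O$.

## 3 Lifting a Refinement Operator to Unions of Languages

We first extract a computable bound from an adequate operator. Both the exact condition and the lower bounds rest on it.

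**Lemma 8.** Let $\rho$ be adequate on $(\mathcal C,\mathcal H,L)$. From $h\in\mathcal H$ and a finite set $Z\subseteq X$ one can compute a finite set $W\subseteq L(h)\setminus Z$ and a number $n\ge1$ with the following properties.

1. If $j\ge n$ and $g\in\rho^j(h)$, then $W\not\subseteq L(g)$.
2. Every $C\in\mathcal C$ with $W\subseteq C\subseteq L(h)$ has a hypothesis in the finite set $F=\bigcup_{j<n}\rho^j(h)$.

The same holds relative to any oracle.

*Proof.* Consider the tree of paths from $h$ all of whose languages include $L(h)\setminus Z$. Only finitely many sets lie between $L(h)\setminus Z$ and $L(h)$. Along an infinite branch the language would therefore become constant, contrary to [A-4]. By [A-1] and König's lemma, the tree is finite.

Hence, for some $n\ge1$, each $g\in\rho^n(h)$ denotes a language that misses an object of $L(h)\setminus Z$. Choosing one such object for each $g$ gives a finite $W\subseteq L(h)\setminus Z$ with $W\not\subseteq L(g)$ for all $g\in\rho^n(h)$. This property of $(W,n)$ is decidable, so a search finds such a pair. Property 1 follows from [R-2]. Property 2 follows from property 1 and [A-2]. □

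### The Exact Condition

**Condition 9.**

- [C-1′] There is an algorithm that halts on all $p,q\in\mathcal H$ and returns either an object of $L(p)\setminus L(q)$, or a number $N$ such that
$$|\{C\in\mathcal C\mid C\subseteq L(p),\ C\not\subseteq L(q)\}|\le N .$$

If inclusion is decidable, then [C-1′] holds: return $0$ when $L(p)\subseteq L(q)$, and search for an object otherwise. By Theorem 6, [C-1] therefore implies [C-1′] for refinable classes. The next example shows that [C-1′] is strictly weaker than decidability of inclusion.

**Example 10.** Over $\mathbb N\times\mathbb N$, let
$$L(t_n)=\{(m,j)\mid m\ge n\},\quad L(a_n)=\{(n,0),(n,\tau(n))\},\quad L(b_n)=\{(n,0)\}.$$
The operator given by $\rho(t_n)=\{t_{n+1},a_n\}$, $\rho(a_n)=\{b_n\}$ and $\rho(b_n)=\emptyset$ is adequate. The finite languages have generic objects, and a finite cover of $L(t_n)$ must use some $t_m$ with $m\le n$. So the class is compact.

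Inclusion is undecidable, since $L(a_n)\subseteq L(b_n)$ if and only if $n\notin K$. Nevertheless [C-1′] holds. If $p$ is $a_n$ or $b_n$, return $2$. If $p=t_n$, inclusion in $L(q)$ is decidable.

**Lemma 11.** Let $k\in\{2,3,\dots,*\}$. If $(\mathcal C,\mathcal H,L)$ is $k$-compact and $(\mathcal C^k,\mathcal H^k,L)$ is refinable, then [C-1′] holds.

*Proof.* Apply Lemma 8 in $(\mathcal C^k,\mathcal H^k,L)$ to the hypothesis $\{p,q\}$ and $Z=\emptyset$. We obtain $W$ and a finite set $F\subseteq\mathcal H^k$. If some object of $W$ is outside $L(q)$, return it. Otherwise return $N=|\bigcup F|$.

To justify the second answer, let $L(r)\subseteq L(p)$ and $L(r)\not\subseteq L(q)$. Then $W\subseteq L(\{r,q\})\subseteq L(\{p,q\})$, so $L(\{r,q\})=L(R)$ for some $R\in F$. By $k$-compactness, $L(r)\subseteq L(r')$ for some $r'\in R$. By $k$-compactness again, $L(r')$ is included in $L(r)$ or in $L(q)$. The latter is impossible, so $L(r)=L(r')$ with $r'\in\bigcup F$. □

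For the converse, fix $k\in\{2,3,\dots,*\}$ and a $k$-compact class that satisfies [C-1′] and has an adequate operator $\rho$. We may be unable to recognize a redundant component. We can, however, recognize the redundancy of its sufficiently remote descendants.

**Lemma 12.** There is a computable function $d:\mathcal H\times\mathcal H\to\mathbb N\cup\{\infty\}$ with the following properties.

1. If $L(p)\subseteq L(q)$, then $d(p,q)$ is finite.
2. If $j\ge d(p,q)$ and $r\in\rho^j(p)$, then $L(r)\subsetneq L(q)$.

*Proof.* If the algorithm of [C-1′] returns an object, put $d(p,q)=\infty$. Suppose it returns $N$. Let $n(h)$ be the number computed in Lemma 8 for $h$ and $Z=\emptyset$. Define
$$d_0=0,\qquad d_{i+1}=d_i+\max\bigl(\{1\}\cup\{n(h)\mid h\in\rho^{d_i}(p)\}\bigr),$$
and put $d(p,q)=d_{N+1}$. Property 1 is immediate.

On a path from $p$ of length at least $d_{N+1}$, the languages at positions $d_0,\dots,d_{N+1}$ strictly decrease, by Lemma 8(1). At most $N$ of them are not included in $L(q)$. So the one at position $d_N$ is included in $L(q)$, and those from position $d_{N+1}$ on are proper subsets of $L(q)$. □

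Let $\#h\in\mathbb N$ be the position of $h$ in a fixed effective enumeration of $\mathcal H$ without repetitions.

**Definition 13.** A hypothesis $p\in P$ is *blocked in $P$* if there are $q\in P$, $h\in\mathcal H$ and $j\in\mathbb N$ with
$$\#h\le\#p,\qquad d(h,q)\le j\le\#p,\qquad p\in\rho^j(h).$$
For $P\in\mathcal H^k$, let $\hat\rho(P)$ consist of all $Q\in\mathcal H^k$ of the following two kinds.

- *Deletion:* $Q\subsetneq P$.
- *Expansion of $p$:* $Q\subseteq(P\setminus\{p\})\cup\rho(p)$, where $p\in P$ is not blocked in $P$.

The bounds on $\#h$ and $j$ make blocking decidable. Thus $\hat\rho$ satisfies [A-1], and it clearly satisfies [R-2]. By Lemma 12,
$$p\text{ is blocked in }P\ \Longrightarrow\ L(p)\subsetneq L(q)\text{ for some }q\in P.\tag{1}$$

**Lemma 14.** The operator $\hat\rho$ satisfies [A-4].

*Proof.* Suppose that $P_0,P_1,\dots$ is a $\hat\rho$-path with $L(P_i)=L(P_0)$ for all $i$. Fix a description of each step as a deletion or as the expansion of a particular hypothesis. Deletions reduce the cardinality, so infinitely many steps are expansions.

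Give each element of $P_0$ a token. At step $i$, the elements of $P_i\cap P_{i+1}$ keep their tokens, and the other tokens are retired. If the step expands $p$, each element of $P_{i+1}\setminus P_i$ receives a new token, which is a child of the token of $p$. The token of $p$ is retired at this step, since $p\notin\rho(p)$.

The tokens thus form an infinite, finitely branching forest with finitely many roots. König's lemma gives an infinite $\rho$-path $p_0,p_1,\dots$ with $p_0\in P_0$ such that each $p_j$ is expanded at some step $i_j$. In particular, $p_j$ is not blocked in $P_{i_j}$.

Choose a maximal member $B$ of $\{L(p)\mid p\in P_0\}$ that includes $L(p_0)$, and put
$$E=\{q\in\rho^*(P_0)\mid L(q)=B\}.$$
By maximality, every language on a path from $P_0$ to $E$ equals $B$. Hence $E$ is finite, by [A-1], [A-4] and König's lemma.

Every $P_i$ meets $E$. Indeed, $B\subseteq L(P_i)$, so $k$-compactness gives $q\in P_i$ with $B\subseteq L(q)$. Since $q\in\rho^*(P_0)$, maximality forces $L(q)=B$.

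The number $D=\max_{q\in E}d(p_0,q)$ is finite by Lemma 12. The numbers $\#p_0,\#p_1,\dots$ are distinct by [R-3]. So there is $j\ge D$ such that $\#p_j$ is the largest of $\#p_0,\dots,\#p_j$. Then $\#p_0\le\#p_j$ and $j\le\#p_j$. Taking $h=p_0$ and $q\in E\cap P_{i_j}$ in Definition 13 shows that $p_j$ is blocked in $P_{i_j}$, a contradiction. □

The next proof adapts that of Lemma 24 of Okayama et al. (2014).

**Lemma 15.** The operator $\hat\rho$ satisfies [A-2] and [A-3].

*Proof.* Let $P\in\mathcal H^k$, $C\in\mathcal C^k$ and $C\subseteq L(P)$. Write $C=C_1\cup\dots\cup C_m$ with as few members $C_i\in\mathcal C$ as possible. The $C_i$ are pairwise incomparable, and there are at most $k$ of them. By $k$-compactness and [A-2] for $\rho$, there is for each $i$ a $\rho$-path, possibly of length zero, from some $p_i\in P$ to a hypothesis for $C_i$. We show that whenever such paths exist, some member of $\hat\rho^*(P)$ denotes $C$. The proof is by induction on their total length.

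After a deletion, if necessary, we may assume $P=\{p_1,\dots,p_m\}$. If $L(p_i)=C_i$ for all $i$, we are done. Otherwise, among the indices $i$ with $L(p_i)\ne C_i$, choose an index $a$ with $L(p_a)$ maximal.

If $L(p_a)\subsetneq L(p_b)$, then $L(p_b)=C_b$ by the choice of $a$, and so $C_a\subsetneq C_b$. This is impossible. Hence $p_a$ is not blocked, by (1). Likewise, if $p_b=p_a$, then $L(p_b)\neq C_b$, so the $b$-th path has positive length.

Advance every path starting at $p_a$ by one step. The starting points of the $m$ paths now form a member of $\mathcal H^k$ that is an expansion of $p_a$ in $P$. The total length has decreased, and the induction hypothesis applies. This proves [A-2].

If $T$ witnesses [A-3] for $\rho$, then each $C\in\mathcal C^k$ is included in $L(P)$ for some $P\in\mathcal H^k$ with $P\subseteq T$. These finitely many sets $P$ witness [A-3] for $\hat\rho$. □

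**Theorem 16** (Exact Condition). Let $k\in\{2,3,\dots,*\}$, and let $(\mathcal C,\mathcal H,L)$ be refinable and $k$-compact. The following are equivalent.

1. $(\mathcal C,\mathcal H,L)$ satisfies [C-1′].
2. $(\mathcal C^k,\mathcal H^k,L)$ is refinable.
3. $(\mathcal C^2,\mathcal H^2,L)$ is refinable.

*Proof.* Lemmas 11, 14 and 15 show that 1 and 2 are equivalent. The class is also 2-compact, so the same lemmas show that 1 and 3 are equivalent. □

For finite $k$, the conclusion does not extend to $k+1$ components, even as a statement about learnability.

**Example 17.** Over $\{0,\dots,k+1\}\times\mathbb N$, consider the languages
$$A_i=\{i\}\times\mathbb N\quad(0\le i\le k),\qquad B_n=\{0,\dots,k\}\times\{0,\dots,n\},$$
$$G_n=A_0\cup\dots\cup A_k\cup\{(k+1,j)\mid j\ge n\}.$$
Give each language one name. Refine $G_n$ to $G_{n+1},B_n,A_0,\dots,A_k$, and $B_{n+1}$ to $B_n$. This operator is adequate.

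The class is $k$-compact. The object $(k+1,n)$ is generic for $G_n$. A finite cover of $A_i$ must use $A_i$ or some $G_m$. A cover of $B_n$ by languages that do not include $B_n$ must use all $k+1$ sets $A_i$.

However, $\mathcal C^{k+1}$ contains the chain $B_0\subsetneq B_1\subsetneq\cdots$ and its union. Such a class is not identifiable from positive data (Okayama et al., 2014, Lemma 10).

### A Lower Bound for Unions of Two Languages

Theorem 16 concerns the hypothesis spaces $\mathcal H^k$. We now give a class for which no other choice helps. Writing running times into objects is a standard device in the study of indexed families (see Zeugmann and Lange, 1995). Here it is arranged so that one fixed hypothesis reveals all running times, one after another.

**Definition 18.** Let $X$ consist of the finite sequences $w=(w_0,\dots,w_{|w|-1})$ of natural numbers such that, for every $i<|w|$,
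$$w_i=0\qquad\text{or}\qquad\bigl(w_i=\tau(i)\text{ and }|w|\le i+\tau(i)\bigr).$$
The hypotheses are the finite binary strings $s=s_0\cdots s_{|s|-1}$, with
$$L(s)=\{w\in X\mid |w|\ge|s|,\text{ and }w_i=0\text{ for all }i<|s|\text{ with }s_i=0\}.$$
Let $\mathcal S$ be the class of these languages. Let $\rho(s)$ consist of the string $s1$ and all strings obtained from $s$ by changing one $1$ to $0$.

The set $X$ and the relation $w\in L(s)$ are decidable. The set $X$ has finitely many elements of each length. It is closed under taking prefixes and under changing entries to $0$.

For $v,w\in X$, write $v\preceq w$ if $|v|\ge|w|$ and $v_i=0$ for all $i<|w|$ with $w_i=0$. This is a decidable partial order, whose greatest element is the empty sequence $\varepsilon$. We write $\prec$ for its strict part.

For a string $s$, define $\bar s\in X$ of length $|s|$ by
$$\bar s_i=\begin{cases}\tau(i)&\text{if }s_i=1\text{ and }|s|\le i+\tau(i),\\0&\text{otherwise.}\end{cases}$$
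If $|s|>i+\tau(i)$, then every $v\in X$ with $|v|\ge|s|$ has $v_i=0$. Therefore
$$L(s)=\{v\in X\mid v\preceq\bar s\}.\tag{2}$$
The map $s\mapsto\bar s$ is used only in the proofs. No algorithm below computes it.

**Lemma 19.** The class $\mathcal S$ is compact, and $\rho$ is adequate on it. Every language of $\mathcal S$ is cofinite in $X$, and $\mathcal S^*$ has finite thickness.

*Proof.* By (2), $\bar s$ is generic for $L(s)$, so the class is compact. Conditions [A-1] and [R-2] are clear. An infinite path must at some point pass from a string $s$ to $s1$. This step removes the all-zero sequence of length $|s|$, so [A-4] holds.

Let $v\preceq\bar s$. Let $s'$ be the string of length $|v|$ that has a $1$ exactly where $v$ is nonzero. Then $\overline{s'}=v$, and $s'$ is obtained from $s$ by appending ones and changing ones to zeros. By (2), this proves [A-2]. It also proves [A-3], with the empty string as the only initial hypothesis.

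If $w\in X$ satisfies $|w|\ge|s|$ and $|w|>i+\tau(i)$ for all $i<|s|$, then $w\in L(s)$. So $L(s)$ is cofinite. Finally, every $v\in X$ is generic for a language of $\mathcal S$. A member of $\mathcal S^*$ containing $v$ includes that cofinite language, which has only finitely many supersets in $X$. □

**Theorem 20** (Lower Bound). For every oracle $O$, the following are equivalent.

1. The halting problem $K$ is computable from $O$.
2. For every compact refinable concept class $(\mathcal C,\mathcal H,L)$, the class $(\mathcal C^*,\mathcal H^*,L)$ is $O$-refinable.
3. $\mathcal S^2$ is $O$-extendable.

In particular, no refinable concept class contains $\mathcal S^2$.

*Proof.* In any concept class, the relation $L(p)\not\subseteq L(q)$ is recursively enumerable, so $K$ decides inclusion. The proof of Theorem 16 relativizes, and hence 1 implies 2. By Lemma 19, 2 implies 3.

Assume 3, and let $\mathcal D\supseteq\mathcal S^2$ be an $O$-refinable concept class. Since $X\in\mathcal S$, we can fix a hypothesis $g$ of $\mathcal D$ that denotes $X$. We compute $\tau(0),\tau(1),\dots$ in order, using the oracle $O$ and the constant $g$.

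Suppose that $\tau(0),\dots,\tau(e-1)$ are known. From them we compute the finite set
$$Z_e=\{w\in X\mid |w|\le e\}.$$
Apply Lemma 8 in $\mathcal D$ to $g$ and $Z_e$. It gives a finite set $W\subseteq X\setminus Z_e$ and a number $N=|F|$ such that at most $N$ languages of $\mathcal D$ lie between $W$ and $X$. We claim that
$$\tau(e)\le\max\bigl(\{N\}\cup\{w_e\mid w\in W\}\bigr).\tag{3}$$

This is clear if $\tau(e)=0$. It is also clear if some $w\in W$ has $w_e\ne0$, because then $w_e=\tau(e)$. In the remaining case $W\subseteq L(1^e0)$. Consider the languages
$$D_n=L(1^e0)\cup L(1^n)\qquad(e<n\le e+\tau(e)).$$
They belong to $\mathcal S^2\subseteq\mathcal D$ and lie between $W$ and $X$. For $n$ in this range, let $z_n\in X$ be the sequence of length $n$ whose only nonzero entry is $\tau(e)$, at position $e$. Then $z_n\in D_m$ if and only if $m\le n$. So these $\tau(e)$ languages are distinct, and $\tau(e)\le N$. This proves (3).

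Running machine $e$ for the number of steps on the right of (3) determines $\tau(e)$. Thus $O$ computes $\tau$, and hence $K$. □

### Bounded and Unbounded Unions of Languages

By Theorem 16, unions of two languages settle the question for all unions when the hypothesis spaces are $\mathcal H^k$. This is no longer so when the class may be enlarged.

**Definition 21.** With $X$ as in Definition 18, let $X'$ be the disjoint union
$$X'=X\cup\{(v,i,l)\mid v\in X,\ 0\le i\le|v|,\ l\in\mathbb N\}.$$
The *base* of the objects $v$ and $(v,i,l)$ is $v$. For $w\in X$ and $0\le i\le|w|$, put
$$U(w)=\{x\in X'\mid\text{the base }v\text{ of }x\text{ satisfies }v\preceq w\},$$
$$V(w,i)=\{(v,i,l)\in X'\mid v\preceq w,\ |v|=|w|\}.$$
The class $\mathcal U$ has as hypotheses the binary strings $s$ and the pairs $(s,i)$ with $0\le i\le|s|$. They denote $L'(s)=U(\bar s)$ and $L'(s,i)=V(\bar s,i)$.

Membership is decidable by (2).

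**Lemma 22.** The class $\mathcal U$ is compact and refinable.

*Proof.* The object $w$ is generic for $U(w)$, and $(w,i,0)$ is generic for $V(w,i)$. So the class is compact. The sublanguages of $U(w)$ in the class are the $U(v)$ and $V(v,i)$ with $v\preceq w$. Those of $V(w,i)$ are the $V(v,i)$ with $v\preceq w$ and $|v|=|w|$.

Refine $s$ to the members of $\rho(s)$ and to all pairs $(s,i)$. Refine $(s,i)$ by changing one $1$ of $s$ to $0$. Conditions [A-1] and [R-2] are clear. The paths in the proof of Lemma 19, followed where needed by a step from $s'$ to $(s',i)$, give [A-2] and [A-3]. An infinite path must pass from some string $s$ to $s1$, which gives [A-4]. □

**Lemma 23.** The family $\mathcal U^*$ is not extendable.

*Proof.* Suppose that a refinable class $\mathcal D$ contains $\mathcal U^*$. Fix a hypothesis of $\mathcal D$ for $X'=U(\varepsilon)$. Given $\tau(0),\dots,\tau(e-1)$, apply Lemma 8 to this hypothesis and to the set $Z_e\subseteq X$ from the proof of Theorem 20. We obtain a finite $W\subseteq X'\setminus Z_e$ and a bound $N$ on the number of languages of $\mathcal D$ between $W$ and $X'$.

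If some object of $W$ has a base $v$ with $|v|>e$ and $v_e\ne0$, then $\tau(e)=v_e$. Otherwise, put
$$B=\bigcup_{n\le e}\ \bigcup_{i\le n}L'(1^n,i).$$
This is the set of all triples whose base has length at most $e$, so $W\subseteq B\cup L'(1^e0)$. The languages
$$B\cup L'(1^e0)\cup L'(1^n)\qquad(e<n\le e+\tau(e))$$
belong to $\mathcal U^*$, and the objects $z_n$ distinguish them as before. Hence $\tau(e)\le N$. In either case we can compute $\tau(e)$. This makes $K$ decidable, a contradiction. □

**Lemma 24.** For every integer $k\ge2$, the family $\mathcal U$ is contained in a refinable $k$-compact concept class $\mathcal E_k$ with decidable inclusion.

*Proof.* Put
$$U(w,j)=U(w)\setminus\{(w,i,l)\mid 0\le i\le|w|,\ l<j\}.$$
Let $\mathcal E_k$ consist of all $V(w,i)$, all $U(w,0)$, and all $U(w,j)$ with $|w|\ge k$. Each language is named by its letter and its parameters. These names use $w\in X$ itself in place of a binary string. Membership is decidable, and $\mathcal U\subseteq\mathcal E_k$.

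*Inclusion.* For each $i\le|v|$, the definitions give
$$U(v,j)\subseteq U(w,j')\iff(v,i,j)\in U(w,j')\iff v\prec w\ \text{ or }\ (v=w\text{ and }j\ge j').\tag{4}$$
It follows that $(v,i,0)$ is still generic for $V(v,i)$. No $U$-language is included in a $V$-language, since the latter contains only triples. Thus inclusion is decidable.

*Compactness.* It remains to consider covers of $U(v,j)$. Suppose $|v|<k$, so that $j=0$. A language containing the object $v$ has the form $U(w,j')$ with $v\preceq w$. Then $|w|<k$, so $j'=0$. Hence $v$ is generic for $U(v,0)$.

Suppose $|v|\ge k$. The language $U(v,j)$ contains the $|v|+1>k$ objects $(v,i,j)$ with $0\le i\le|v|$. Each $V$-language contains at most one of them. In a cover by at most $k$ languages, one of these objects therefore lies in a $U$-language. By (4), that language includes $U(v,j)$.

*The operator.* Use the following steps.

- From $V(w,i)$, go to each $V(v,i)$ where $v$ results from changing a nonzero entry of $w$ to $0$.
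- From $U(w,0)$, go to each $V(w,i)$.
- From $U(w,0)$ with $|w|<k$, go to each $U(v,0)$ with $v\prec w$ and $|v|\le k$.
- From $U(w,j)$ with $|w|\ge k$, go to $U(w,j+1)$. Also go to each $U(v,0)$ such that $v\prec w$ and $v$ is among the first $j$ elements of a fixed effective enumeration of $X$.

For fixed $k$, the third rule is a finite table, so [A-1] holds. Every step strictly decreases the language, which gives [R-2] and [A-4].

Let $v\prec w$. We check that $U(v,0)$ is reachable from $U(w,j)$. If $|w|\ge k$, increase $j$ until $v$ has been enumerated. If $|w|<k$ and $|v|\le k$, use the third rule. If $|w|<k<|v|$, the prefix $u$ of $v$ of length $k$ satisfies $v\prec u\prec w$, and we pass through $U(u,0)$. All other sublanguages are reached by then increasing $j$, or by using the first two rules. This proves [A-2], and also [A-3] with initial hypothesis $U(\varepsilon,0)$. □

**Theorem 25.** The class $\mathcal U$ is compact and refinable. The family $\mathcal U^k$ is extendable for every positive integer $k$, but $\mathcal U^*$ is not extendable.

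*Proof.* By Lemmas 22 and 23, it remains to treat $\mathcal U^k$ for $k\ge2$. The class $\mathcal E_k$ of Lemma 24 satisfies [C-1′]. By Theorem 16, $(\mathcal E_k)^k$ is refinable, and it contains $\mathcal U^k$. □

### Comparison with Other Learnability Results

The obstacles above do not affect learnability. This follows from a short tell-tale argument in the manner of Angluin (1980).

**Proposition 26.** If $(\mathcal C,\mathcal H,L)$ is compact and refinable, then $(\mathcal C^*,\mathcal H^*,L)$ is identifiable from positive data.

*Proof.* Let $\rho$ be adequate. Say that a finite set $S$ *confirms* $P\in\mathcal H^*$ if $S\subseteq L(P)$ and, for each $p\in P$, the set $S$ contains an object
$$x_p\in L(p)\setminus L\bigl((P\setminus\{p\})\cup\rho(p)\bigr).$$
This is decidable. Fix an effective enumeration of $\mathcal H^*$. At time $n$, the learner outputs the first of its first $n$ terms that the data confirm, or a default hypothesis if there is none.

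Suppose that $S$ confirms $P$ and $S\subseteq L(Q)\subseteq L(P)$, where $Q\in\mathcal H^*$. Given $p\in P$, choose $q\in Q$ with $x_p\in L(q)$. By compactness, $L(q)$ is included in a component of $P$, and by the choice of $x_p$ this component is $L(p)$. A proper inclusion would give $L(q)\subseteq L(\rho(p))$ by [A-2], which is impossible. So $L(q)=L(p)$, and hence $L(Q)=L(P)$.

Thus a hypothesis for a proper superset of the target is never confirmed. A hypothesis that misses an element of the target is eventually never confirmed. A correct hypothesis, once confirmed, stays confirmed.

It remains to show that some correct hypothesis is confirmed. Represent the nonempty target by a set $P$ of least size. By [A-4], we may replace each $p\in P$ by an equivalent hypothesis none of whose refinements is equivalent to it. Compactness then provides all the objects $x_p$, and they eventually appear in the data. □

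Proposition 26 covers classes that Theorem 6 cannot reach by renaming or enlargement. Indeed, if $\mathcal S$ were contained in a refinable class satisfying Condition 5, then $\mathcal S^2$ would be extendable.

Wright (1989) proved that finite elasticity, a sufficient condition for learnability that is weaker than finite thickness, passes to bounded unions (see also Motoki, Shinohara, and Wright, 1991). Shinohara and Arimura (2000) gave a condition under which unbounded unions have finite elasticity. Okayama et al. (2014, Example 29) showed that lifting reaches classes that lack even characteristic sets. Theorem 20 gives a separation in the opposite direction: lifting can be impossible although the class is compact and refinable and its unbounded unions have finite thickness.

Nonexistence results for refinement operators are known for clauses (van der Laag and Nienhuys-Cheng, 1998) and description logics (Lehmann and Hitzler, 2007). They concern fixed hypothesis languages and rest on the structure of the generality order. The obstacle in Theorem 20 is computational, since the halting problem removes it, and it persists under every change of hypothesis space.

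## 4 Concluding Remarks

For compact refinable classes, [C-1′] is the weakest condition that can replace bijectivity in the lifting theorem of Okayama et al., and unions of two languages already require it. Without such a condition, lifting can require the full strength of the halting problem, even if new objects, languages and hypotheses are allowed.

We have not characterized the compact refinable classes whose unbounded unions are extendable. Theorem 25 shows that extendability of all bounded unions is not sufficient.
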